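\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\T{{\cal T}}
\def\E{{\cal E}}
\def\x{\mathbf{x}}
\def\Edet{\operatorname{Edet}}
\def\Diag{\operatorname{Diag}}
\def\Tr{\operatorname{Tr}}

\begin{document}
\title{Non-Real Eigenvalues of Real Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor of order $m$ and dimension $n$ has $n(m-1)^{n-1}$ eigenvalues, the
roots of its characteristic polynomial. The Hadamard and Minkowski
inequalities of Hu, Huang, Ling and Qi assume that all of them are real, and
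these authors asked which symmetric tensors of even order have this property.
We prove that, for every even $m\ge4$ and every $n\ge2$, no real symmetric
tensor with simple spectrum has it. For such tensors we give an explicit lower
bound on the number of non-real eigenvalues, which is sharp when $n=2$.
Symmetry is the obstruction: real nonsymmetric tensors with real simple
spectrum exist in every order and dimension. We also show that a real
symmetric tensor of even order $m\ge4$ with only real eigenvectors is
diagonal, and we classify the real symmetric tensors whose spectrum is real
under all real diagonal shifts. Finally, we extend Weyl's majorant theorem to
complex tensors, with no assumption on the spectrum.

\medskip
\noindent{\bf Key words:} Tensor, eigenvalue, E-determinant, real spectrum,
majorization
\end{abstract}

\section{Introduction}

Eigenvalues of tensors were introduced by Qi \cite{qi} and Lim \cite{lim}.
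Let $\T=(t_{i_1\ldots i_m})$ have order $m$ and dimension $n$. Write
$\T\x^{m-1}$ for the vector with entries
$f_i(\x)=\sum t_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$, and $\x^{[j]}$ for
$(x_1^j,\ldots,x_n^j)$. If
\[
\T\x^{m-1}=\lambda\x^{[m-1]},\qquad \x\in\mathbb C^n\setminus\{\mathbf 0\},
\]
then $\lambda$ is an eigenvalue and $\x$ an eigenvector. The E-determinant
$\Edet(\T)$ is the resultant of $f_1,\ldots,f_n$. The eigenvalues are the
roots of the characteristic polynomial $\Edet(\lambda\E-\T)$, where $\E$ is
the identity tensor. This polynomial has degree $N=n(m-1)^{n-1}$.

\begin{Definition}
A tensor has {\em real spectrum} if all its eigenvalues are real, and
{\em simple spectrum} if it has $N$ distinct eigenvalues.
\end{Definition}

Hu, Huang, Ling and Qi \cite[Section 10]{hhlq} proved the Hadamard and
Minkowski inequalities
\begin{equation}\label{HM}
\Edet(\T)\le\prod_{i=1}^n t_{i\ldots i}^{\,(m-1)^{n-1}},\qquad
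\Edet(\E+\T)^{1/N}\ge1+\Edet(\T)^{1/N}
\end{equation}
for positive semidefinite symmetric tensors of even order, under two
assumptions. The first is that every negative eigenvalue has a real
eigenvector. The second is that the spectrum is real. For Hadamard's
inequality, both are also imposed on the rescaling of $\T$ with unit diagonal.
The first problem listed in \cite[Section 11]{hhlq} is to remove these
assumptions or to find which tensors satisfy them. In effect it asks how much
of the spectral theorem for symmetric matrices survives for tensors.

It has been known since \cite{qi} that a real symmetric tensor {\em may} have
non-real eigenvalues. Lower bounds for the number of real eigenvectors are
given in \cite{cpz}, and an algorithm that finds the corresponding eigenvalues
in \cite{cdn}. For the different equation $\T\x^{m-1}=\lambda\x$, Abo, Seigal
and Sturmfels \cite{ass} conjectured, and Kozhasov \cite{ko} proved, that in
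every order and dimension there are generic real symmetric tensors with only
real eigenvectors. Recent work on the characteristic polynomial treats the
tensors that share a given one \cite{ggtv} and the multiplicities of its roots
\cite{dtz}. We know of no earlier result showing that non-real roots
{\em must} occur for generic symmetric tensors. Our main theorem shows this for
every even order $m\ge4$, so the analogue of Kozhasov's theorem is false in
all these orders.

In Section 2, we differentiate the traces of \cite{hhlq} to obtain sum rules
for the eigenvectors of a symmetric tensor with simple spectrum.

Section 3 contains the main theorem. A real symmetric tensor of even order
$m\ge4$ with simple spectrum has at least $2\nu(m,n)$ non-real eigenvalues,
where
\begin{equation}\label{nu}
\nu(m,n)=\sum_{s=2}^{n}\Big\lfloor\frac s2\Big\rfloor\binom ns\binom{m/2-1}{s-1}>0 .
\end{equation}
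In these orders, the first assumption of \cite{hhlq} holds almost everywhere
and the second almost nowhere. In contrast, real simple spectra occur in
every dimension for symmetric tensors of order three and for nonsymmetric
tensors of any order.

Sections 4 and 5 need no simplicity assumption. For even $m\ge4$, a real
symmetric tensor with only real eigenvectors is diagonal. In any order, a real
symmetric tensor has real spectrum under all real diagonal shifts exactly when
it is diagonal, or $m$ is even and its form is a quadratic form in
$\x^{[m/2]}$.

In Section 6, we show that the reality assumption cannot be removed from
either inequality in (\ref{HM}) for any even $m\ge4$. In Section 7, we prove
inequalities that do hold for all complex tensors, namely majorization bounds
for the whole spectrum. Section 8 lists what remains open.

We use the following notation. Throughout, $m\ge3$, $n\ge2$, $d=m-1$ and
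$L=d^{n-1}$, so that $N=nL$. A symmetric tensor is identified with the form
$f(\x)=\T\x^m$, and then $f_i=\partial_if/m$. The form of $\E$ is
$Q(\x)=\sum_ix_i^m$. The diagonal tensor with diagonal $\mathbf a$ is
$\Diag(\mathbf a)$, and $\mathbf 1=(1,\ldots,1)$. The number of variables that
occur in a monomial $\x^\alpha$ is $s(\alpha)$. Eigenvectors are regarded as
points of $\mathbb P^{n-1}$, and are called real if they have a real
representative.

\section{Basic Properties of Eigenpairs}

The eigenpairs of $\T$ are the points of the scheme
\[
Z=\{\lambda_1\x^{[d]}=\lambda_0\T\x^{d}\}\subset\mathbb P^1\times\mathbb P^{n-1},
\]
on which $\lambda_0\ne0$ and $\lambda=\lambda_1/\lambda_0$. An eigenpair is
{\em nondegenerate} if it is a reduced isolated point of $Z$. By the implicit
function theorem, a nondegenerate eigenpair varies analytically with $\T$.
If it and $\T$ are real, it stays real under small real perturbations.

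\begin{Lemma}\label{bezout}
\begin{itemize}
\item[(i)] If $Z$ is finite, then it has length $N$.
\item[(ii)] A tensor with $N$ nondegenerate eigenpairs has no other eigenpair.
\item[(iii)] If $\T$ has simple spectrum, then each eigenvalue has exactly one
eigenvector and all eigenpairs are nondegenerate. If $\T$ is also real, then
the eigenvector of each real eigenvalue is real.
\end{itemize}
\end{Lemma}

\pf The line bundle ${\cal O}(1,d)$ embeds $\mathbb P^1\times\mathbb P^{n-1}$
as a variety of dimension $n$ and degree $N$, and $Z$ is its intersection with
$n$ hyperplanes. This gives (i). By the refined B\'ezout theorem
\cite[Theorem 12.3]{fu}, the degrees of the irreducible components of $Z$ add
up to at most $N$, each isolated point being counted with its length. This
gives (ii).

Since the spectrum is finite, each component lies over one eigenvalue. A
component of positive dimension therefore has degree at least $d\ge2$. In
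(iii) there are at least $N$ components, so they are exactly $N$ reduced
points. The last assertion follows by complex conjugation. \ep

The next lemma is the usual first order perturbation formula.

\begin{Lemma}\label{deriv}
Let $(\lambda,\x)$ be a nondegenerate eigenpair of a symmetric tensor $f$.
Then $Q(\x)\ne0$, and the derivative of $\lambda$ in the direction of a form
$h$ of degree $m$ is $h(\x)/Q(\x)$.
\end{Lemma}

\pf The eigenpair of $f+th$ satisfies $(f+th)(\x(t))=\lambda(t)Q(\x(t))$.
Differentiate at $t=0$ and use $\nabla f(\x)=\lambda\nabla Q(\x)$. This gives
$h(\x)=\lambda'(0)Q(\x)$. Choosing $h$ with $h(\x)\neq0$ shows that
$Q(\x)\ne0$. \ep

\begin{Theorem}\label{sumrule}
Let $\T$ be symmetric with simple spectrum and eigenpairs $(\lambda_r,\x_r)$,
$r=1,\ldots,N$. Then
\begin{equation}\label{rule1}
\sum_{r=1}^N\frac{x_{r,i}^m}{Q(\x_r)}=L\qquad(i=1,\ldots,n),
\end{equation}
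and, for every monomial $\x^\beta$ of degree $m$,
\begin{equation}\label{rule2}
\sum_{r=1}^N\frac{\lambda_r^{\,j}\,\x_r^\beta}{Q(\x_r)}=0
\qquad(0\le j\le s(\beta)-2).
\end{equation}
\end{Theorem}

\pf By \cite[Sections 7 and 8]{hhlq}, the power sum
$\Tr_l(\T)=\sum_r\lambda_r^l$ is a homogeneous polynomial of degree $l$ in the
entries of a general, not necessarily symmetric, tensor, and
$\Tr_1(\T)=L\sum_it_{i\ldots i}$. Differentiating $\Tr_1$ in the direction
$x_i^m$ gives (\ref{rule1}), by Lemma \ref{deriv}.

For nonzero $c_1,\ldots,c_n$, the diagonal similarity
\[
t_{i_1\ldots i_m}\mapsto c_{i_1}^{-d}c_{i_2}\cdots c_{i_m}t_{i_1\ldots i_m}
\]
preserves the characteristic polynomial (see \cite[Section 4]{hhlq} or
\cite{shao}). Hence it fixes every monomial of $\Tr_l$. An index $i$ that
occurs in such a monomial must be the first index of one of its $l$ factors,
since otherwise $c_i$ would have a positive exponent. So $\Tr_l$ does not
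involve any entry with more than $l$ distinct indices.

If $s(\beta)\ge j+2$, the derivative of $\Tr_{j+1}$ in the direction
$\x^\beta$ is therefore zero. By Lemma \ref{deriv}, this derivative is $j+1$
times the sum in (\ref{rule2}). \ep

We also need to know that polynomials of low degree cannot vanish at all the
eigenpairs.

\begin{Lemma}\label{indep}
Let $\T$ have simple spectrum and let $0\le k<d$. Suppose that $q(\lambda,\x)$
has degree at most $n-1$ in $\lambda$, is homogeneous of degree $k$ in $\x$,
and vanishes at every eigenpair. Then $q=0$.
\end{Lemma}

\pf By Lemma \ref{bezout}, $Z$ is a reduced complete intersection, so $q$ is a
global section of the twisted ideal sheaf ${\cal I}_Z(n-1,k)$. The $i$-th term
of the Koszul resolution of this sheaf, $1\le i\le n$, is a direct sum of
copies of ${\cal O}(n-1-i,\,k-id)$. It suffices to show that $H^{i-1}$ of this
line bundle vanishes for each $i$.

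As $k-id<0$, the factor ${\cal O}(k-id)$ on $\mathbb P^{n-1}$ has no cohomology
in degrees below $n-1$. By the K\"unneth formula, this settles $i<n$. For
$i=n$, the factor ${\cal O}(-1)$ on $\mathbb P^1$ has no cohomology at all.
\ep

Under a mild condition, changing only the diagonal is enough to make the
spectrum simple.

\begin{Proposition}\label{generic}
Let $\T$ be symmetric with $t_{ij\ldots j}\ne0$ for all $i\ne j$. Then
$\T+\Diag(\mathbf a)$ has simple spectrum for all $\mathbf a$ outside a proper
algebraic subset of $\mathbb C^n$.
\end{Proposition}

\pf It suffices to find one such $\mathbf a$, because the discriminant of the
characteristic polynomial is a polynomial in $\mathbf a$.

Consider an eigenvector of $\T+\Diag(\mathbf a)$ whose support $S$ misses an
index $i$. It satisfies $f_i(\x)=0$, which by hypothesis is a nontrivial
equation on vectors supported in $S$. So $(\lambda,\x)$ lies in a fixed variety
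of dimension at most $|S|-1$. It determines the $|S|$ numbers
$a_j=\lambda-f_j(\x)/x_j^d$, $j\in S$. Hence, for general $\mathbf a$, no
eigenvector has a zero coordinate.

Normalize $x_1=1$ and put $\phi(\x)=(f_i(\x)/x_i^d)_i$. For general
$\mathbf a$, the eigenpairs form the fibre over $\mathbf a$ of
\[
\Psi:\mathbb C\times(\mathbb C^*)^{n-1}\to\mathbb C^n,\qquad
\Psi(\lambda,\x)=\lambda\mathbf 1-\phi(\x).
\]
By generic smoothness, this fibre is finite and reduced, so it has $N$ points.
Over a small ball we obtain $N$ distinct analytic local inverses
$(\lambda_r(\mathbf a),\x_r(\mathbf a))$ of $\Psi$.

Suppose that $\lambda_r=\lambda_{r'}$ identically on the ball. By Lemma
\ref{deriv}, $\nabla\lambda_r=\x_r^{[m]}/Q(\x_r)$. Hence $\x_{r'}=\eta\x_r$ for
a constant diagonal matrix $\eta$ with $\eta_i^m=1$ and $\eta_1=1$. Moreover
$\phi(\eta\x_r)=\phi(\x_r)$. Since $\x_r$ fills an open set,
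$\phi(\eta\x)=\phi(\x)$ identically. The coefficient of $(x_j/x_1)^d$ in
$\phi_1$ is $t_{1j\ldots j}\ne0$, so $\eta_j^d=1$. Thus $\eta_j=1$ for all $j$,
and $r=r'$. The $N$ analytic functions $\lambda_r$ are therefore distinct, and
they take distinct values at some point. \ep

\section{The Number of Non-Real Eigenvalues}

We now prove the main theorem. Counting real solutions by the signature of a
quadratic form is Hermite's method; see \cite{prs} for several variables. The
sum rules provide a large subspace on which the form vanishes, whatever the
tensor is.

\begin{Theorem}\label{main}
Let $m\ge4$ be even and $n\ge2$. A real symmetric tensor of order $m$ and
dimension $n$ with simple spectrum has at least $2\nu(m,n)$ non-real
eigenvalues, where $\nu(m,n)$ is given by {\rm(\ref{nu})}.
\end{Theorem}

\pf Put $k=m/2$, and let $2p$ be the number of non-real eigenvalues. Let
$\bar r$ be the index of $\overline{\lambda_r}$. By Lemma \ref{bezout}, we can
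choose representatives of the eigenvectors with $\x_{\bar r}=\overline{\x_r}$.
On the real $N$-dimensional space
\[
V=\{\mathbf v\in\mathbb C^N:\ v_{\bar r}=\overline{v_r}\mbox{ for all }r\}
\]
consider the real symmetric bilinear form
\[
B(\mathbf v,\mathbf w)=\sum_{r=1}^N\frac{v_rw_r}{Q(\x_r)} .
\]
A real eigenvalue contributes a positive square, because $Q(\x_r)>0$. A
conjugate pair contributes the form $2\operatorname{Re}(v^2/Q(\x_r))$ on
$\mathbb C$, which has signature $(1,1)$. So $B$ is positive definite on a
subspace of dimension $N-p$. Any subspace on which $B$ vanishes identically
therefore has dimension at most $p$.

Let $W\subseteq V$ be the real span of the vectors
\[
\mathbf v_{j,\alpha}=(\lambda_r^{\,j}\x_r^\alpha)_{r=1}^N,\qquad
|\alpha|=k,\quad 0\le j<\lfloor s(\alpha)/2\rfloor .
\]
For any two of them,
\[
j+j'+2\le\frac{s(\alpha)+s(\alpha')}2\le s(\alpha+\alpha').
\]
Hence $B(\mathbf v_{j,\alpha},\mathbf v_{j',\alpha'})=0$ by (\ref{rule2}), and
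$\dim W\le p$.

Since $k<d$ and $j\le n-1$, these vectors are linearly independent by Lemma
\ref{indep}. There are $\binom ns\binom{k-1}{s-1}$ monomials of degree $k$ with
$s(\alpha)=s$. Thus $\dim W=\nu(m,n)$, and $p\ge\nu(m,n)$. \ep

For $m=4$ the bound is $n(n-1)$. For fixed $n$ and even $m\to\infty$, it is a
positive proportion of the spectrum, since
$2\nu(m,n)/N\to\lfloor n/2\rfloor/(2^{n-2}\,n!)$.

\begin{Corollary}\label{null}
Let $m\ge4$ be even.
\begin{itemize}
\item[(i)] Outside a proper algebraic subset of the real symmetric tensors,
every real eigenvalue has a real eigenvector and at least $2\nu(m,n)$
eigenvalues are non-real. In particular, the real symmetric tensors with real
spectrum form a nowhere dense set of measure zero.
\item[(ii)] If $\T$ is real symmetric and $t_{ij\ldots j}\ne0$ for all
$i\ne j$, then $\T+\Diag(\mathbf a)$ has at least $2\nu(m,n)$ non-real
eigenvalues for almost every $\mathbf a\in\mathbb R^n$.
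\end{itemize}
\end{Corollary}

\pf Combine Proposition \ref{generic}, Lemma \ref{bezout}(iii) and Theorem
\ref{main}. \ep

In dimension two the bound is sharp, and odd orders can be treated as well.

\begin{Proposition}\label{binary}
Consider real symmetric tensors of dimension two with simple spectrum.
\begin{itemize}
\item[(i)] For even $m\ge4$, the largest possible number of real eigenvalues is
exactly $m$, out of $2m-2$.
\item[(ii)] For odd $m\ge5$, at least $m-3$ eigenvalues are non-real.
\end{itemize}
\end{Proposition}

\pf (i) Since $2\nu(m,2)=m-2$, at most $m$ eigenvalues are real. The binary
forms with $m$ distinct real projective zeros form an open set, so one of
them, $f$, has simple spectrum. By Rolle's theorem, the function $f/Q$ on the
real projective line has at least $m$ critical points. These are real
eigenvectors, and their eigenvalues are real and distinct.

(ii) Let $m=2k+1$ and $\ell=x_1+x_2$. Then $Q/\ell$ is a positive definite form
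of degree $2k$. Repeat the proof of Theorem \ref{main} with $Q/\ell$ in place
of $Q$ in the definition of $B$, and with $W$ spanned by the values of
$x_1^ax_2^{k-a}$, $0<a<k$. The product of $\ell$ with two of these monomials
contains no pure power. So $B$ vanishes on $W$ by (\ref{rule2}), and
$p\ge k-1$. \ep

The next proposition shows that the obstruction disappears in order three,
and also when symmetry is dropped.

\begin{Proposition}\label{exist}
Let $n\ge2$. The tensors with real simple spectrum form a nonempty open subset
of
\begin{itemize}
\item[(i)] the real symmetric tensors of order three;
\item[(ii)] the real tensors of order $m$, for every $m\ge3$.
\end{itemize}
\end{Proposition}

\pf Openness is clear. Fix distinct real numbers $a_1,\ldots,a_n$ and a small
$\varepsilon>0$. For (i), take
\begin{equation}\label{cubic}
f=\sum_ia_ix_i^3+3\varepsilon^2\sum_{i\ne j}(a_i-a_j)x_i^2x_j
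\end{equation}
and put $\chi(u)=u^2-1$. For (ii), take a real tensor with
\[
f_j=a_jx_j^d+\sum_{i\ne j}(a_j-a_i)\Big(\prod_{c=1}^d(x_j-c\varepsilon x_i)-x_j^d\Big)
\]
and put $\chi(u)=\prod_{c=1}^d(u-c)$.

Fix an index $l$. Substitute $x_l=1$ and $x_j=\varepsilon u_j$ for $j\ne l$,
and divide the $j$-th eigenvalue equation by $\varepsilon^d$ for $j\ne l$. In
both cases the resulting system is polynomial in $\varepsilon$. At
$\varepsilon=0$ it reads
\[
\lambda=a_l,\qquad (a_l-\lambda)u_j^d+(a_j-a_l)\chi(u_j)=0\quad(j\ne l).
\]
This system has $L$ nondegenerate real solutions, which persist for small
$\varepsilon$. So there are $L$ nondegenerate real eigenpairs near each
coordinate vector, and $N$ in all. They persist under small real perturbations
of the tensor, and by Lemma \ref{bezout}(ii) there are no others. By
Proposition \ref{generic}, the discriminant of the characteristic polynomial is
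not identically zero on either space. Hence some arbitrarily small
perturbation has simple spectrum. \ep

\section{Tensors with Only Real Eigenvectors}

A tensor with multiple eigenvalues can have real spectrum, because conjugate
eigenvectors may share an eigenvalue. For eigenvectors the conclusion is
stronger. We use the following theorem of Huh \cite{huh}.

\begin{Lemma}\label{cone}
Let $X\subset\mathbb P^r$, $r\ge2$, be a complex hypersurface of degree $m$ with
only isolated singularities, and let $\mathbf p\in X$ have multiplicity
$e\ge2$. Unless $X$ is a cone with apex $\mathbf p$, the sum of the Milnor
numbers of $X$ is at most $(m-1)^r-(e-1)^{r-1}$.
\end{Lemma}

\begin{Theorem}\label{vectors}
Let $\T$ be a real symmetric tensor of even order $m\ge4$. All eigenvectors of
$\T$ are real if and only if $\T$ is diagonal with distinct diagonal entries.
\end{Theorem}

\pf A diagonal tensor with distinct entries has only the coordinate vectors
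$\mathbf e_i$ as eigenvectors. If two entries agree, it has a whole projective
line of eigenvectors. It remains to show that $\T$ is diagonal when all its
eigenvectors are real.

A complex variety of positive dimension has non-real points, so $Z$ is finite.
Let $\mu_\x\ge1$ be its length at the eigenvector $\x$. Approximate $\T$ by
symmetric tensors with simple spectrum. Exactly $\mu_\x$ of their eigenvectors
tend to $\x$, and $Q(\x)>0$. So (\ref{rule1}) and (\ref{rule2}) pass to the
limit:
\[
\sum_\x\mu_\x\frac{x_i^m}{Q(\x)}=L,\qquad
\sum_\x\mu_\x\frac{x_i^2x_j^{m-2}}{Q(\x)}=0\quad(i\ne j).
\]
Every term of the second sum is nonnegative. Hence every eigenvector is a
coordinate vector. The first sum then shows that each $\mathbf e_i$ is an
eigenvector, with $\mu_{\mathbf e_i}=L$. Its eigenvalue is
$a_i=t_{i\ldots i}$.

Near $\mathbf e_i$, in the chart $x_i=1$, Euler's identity shows that $Z$ is
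defined by $\lambda=f/Q$ and $\partial_j(f/Q)=0$, $j\ne i$. Thus $L$ is the
Milnor number of $(f-a_iQ)/Q$ at $\mathbf e_i$. This is also the Milnor number
of the hypersurface $f-a_iQ=0$ there. The singular points of this hypersurface
are eigenvectors, so they are isolated.

For $n\ge3$, Lemma \ref{cone} with $r=n-1$ shows that the hypersurface is a
cone with apex $\mathbf e_i$. For $n=2$, the point $\mathbf e_i$ is a zero of
multiplicity $L+1=m$. In both cases $f-a_iQ$ does not involve $x_i$. As this
holds for every $i$, the tensor is diagonal. \ep

\section{Real Spectrum under Diagonal Shifts}

A real symmetric matrix keeps a real spectrum when its diagonal is changed. We
now find all real symmetric tensors with this property.

A real homogeneous polynomial $P$ is {\em hyperbolic} with respect to
$\mathbf e$ if $P(\mathbf e)\ne0$ and, for every real $\mathbf v$, the roots of
$\lambda\mapsto P(\lambda\mathbf e-\mathbf v)$ are real. G{\aa}rding \cite{ga}
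proved that $P$ is then hyperbolic with respect to every $\mathbf v$ for which
these roots are all positive.

\begin{Theorem}\label{rigid}
For a real symmetric tensor $\T$ of order $m\ge3$, the following are
equivalent.
\begin{itemize}
\item[(i)] $\T+\Diag(\mathbf a)$ has real spectrum for every
$\mathbf a\in\mathbb R^n$.
\item[(ii)] Either $\T$ is diagonal, or $m=2k$ and
$\T\x^m=\sum_{i,j}a_{ij}x_i^kx_j^k$ for a real symmetric matrix $A=(a_{ij})$.
\end{itemize}
\end{Theorem}

\pf The class in (ii) is closed under diagonal shifts, and real diagonal
tensors have real spectrum. In the second case of (ii),
$f_i=x_i^{k-1}(A\x^{[k]})_i$. An eigenpair whose vector has support $S$
satisfies $A_S\x_S^{[k]}=\lambda\x_S^{[k]}$, where $A_S$ is the principal
submatrix on $S$. So $\lambda$ is real, and (i) holds.

Now assume (i), and put $P(\mathbf z,t)=\Edet(\Diag(\mathbf z)-t\T)$. Then $P$
is hyperbolic with respect to $(\mathbf 1,0)$. A diagonal tensor with positive
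entries has only positive eigenvalues. By G{\aa}rding's theorem, $P$ is
hyperbolic with respect to $(\mathbf b,0)$ for every $\mathbf b>\mathbf 0$.
Consequently,
\begin{equation}\label{stable}
P(\mathbf z,1)\ne0\quad\mbox{if the numbers $\operatorname{Im}z_j$ are all
positive or all negative.}
\end{equation}

We claim that every nonzero exponent in every monomial of $f$ is at least
$m/2$. This implies (ii). Suppose instead that the least nonzero exponent
$\mu$ of some variable, say $x_1$, is less than $m/2$. Write
\[
f=g_0(x_2,\ldots,x_n)+x_1^\mu g(x_2,\ldots,x_n)+O(x_1^{\mu+1}),\qquad g\ne0 .
\]
Let $S'$ be minimal under inclusion among the supports of the monomials of
$g$, and let $S=S'\cup\{1\}$. When the variables outside $S'$ are set to zero,
every remaining monomial of $g$ has support exactly $S'$. Choose $\xi$, positive
on $S'$ and zero elsewhere, at which the lexicographically largest of these
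monomials dominates the others sufficiently. Then $g(\xi)$ and all
$\partial_jg(\xi)$, $j\in S'$, have the same sign $\sigma\in\{1,-1\}$.

Let $\zeta=e^{2\pi\mathrm i/m}$ and $\x=(\varepsilon\zeta,\xi)$ with
$\varepsilon>0$. Put $z_j=f_j(\x)/x_j^d$ for $j\in S$. Since $\zeta^m=1$,
\begin{align*}
z_1&=\frac{\mu}{m}\,\varepsilon^{\mu-m}\big(\zeta^\mu g(\xi)+O(\varepsilon)\big),\\
z_j&=\frac{\partial_jg_0(\xi)}{m\xi_j^d}
 +\frac{\varepsilon^\mu}{m\xi_j^d}\big(\zeta^\mu\partial_jg(\xi)+O(\varepsilon)\big)
 \qquad(j\in S').
\end{align*}
As $0<\mu<m/2$, we have $\operatorname{Im}\zeta^\mu>0$. Fix $\varepsilon$ so
small that $\sigma\operatorname{Im}z_j>0$ for all $j\in S$.

If there are indices outside $S$, keep $\x_S$ fixed and put
$z_j=\sigma\mathrm i\tau$ for $j\notin S$, with $\tau>0$ large. Consider the
equations
\[
\sigma\mathrm i\tau\,x_j^d=f_j(\x)\qquad(j\notin S)
\]
in the unknowns $x_j$, $j\notin S$. Their leading forms have no common nonzero
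root when $\tau$ is large. So they have a solution, by the solvability theorem
of \cite[Section 3]{hhlq}. Its largest modulus $\rho$ satisfies
$\tau\rho^d\le C(1+\rho)^d$ with $C$ independent of $\tau$. Hence $\rho\to0$ as
$\tau\to\infty$. For large $\tau$, the new values $z_j=f_j(\x)/x_j^d$,
$j\in S$, therefore still satisfy $\sigma\operatorname{Im}z_j>0$.

We have found $\x\ne\mathbf 0$ with $(\Diag(\mathbf z)-\T)\x^d=\mathbf 0$ and
$\sigma\operatorname{Im}z_j>0$ for all $j$. This contradicts (\ref{stable}).
\ep

\begin{Corollary}
Among the linear spaces of real symmetric tensors that contain the diagonal
tensors and consist of tensors with real spectrum, there is a largest one. It
is the space in Theorem {\rm\ref{rigid}(ii)}. Its dimension is $n$ for odd $m$
and $n(n+1)/2$ for even $m$.
\end{Corollary}

\section{Hadamard's and Minkowski's Inequalities}

For even $m\ge4$, Corollary \ref{null} shows that the hypotheses under which
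(\ref{HM}) was proved hold only on a null set. Nevertheless they cannot simply
be dropped.

\begin{Proposition}\label{counter}
\begin{itemize}
\item[(i)] For every even $m\ge4$ and $n\ge2$, there are positive definite
symmetric tensors arbitrarily close to $\E$, with no negative eigenvalue, that
violate both inequalities in {\rm(\ref{HM})}.
\item[(ii)] For $m=6$ and $n=2$, there is a positive definite symmetric tensor
with only positive real eigenvalues that violates the first inequality in
{\rm(\ref{HM})}. So the hypothesis on the rescaled tensor cannot be omitted in
general.
\end{itemize}
\end{Proposition}

\pf (i) Let ${\cal G}$ have the form $m(x_1^dx_2-x_1x_2^d)$. Then
$\Tr_1({\cal G})=0$. For a tensor with zero diagonal, the formula for $\Tr_2$
in \cite[Section 9]{hhlq} reads
\[
\Tr_2=L\sum_{i<j}\sum_{s=1}^d\frac{2s}{d}\,w_{ij}^{(s)}w_{ji}^{(s)},
\]
where $w_{ij}^{(s)}$ is the coefficient of $x_i^{d-s}x_j^s$ in $f_i$. For
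${\cal G}$, only $s=1$ and $s=d$ contribute, and
$\Tr_2({\cal G})=L(-2d-2)=-2mL$. Hence
\[
\Edet(\E+\varepsilon{\cal G})^{1/N}=1+\frac mn\,\varepsilon^2+O(\varepsilon^3).
\]
For small $\varepsilon>0$, the tensor $\T=\E+\varepsilon{\cal G}$ is positive
definite and its eigenvalues are close to $1$. It has unit diagonal and
$\Edet(\T)>1$. Moreover,
\[
\Edet(\E+\T)^{1/N}=2+\frac{m}{2n}\,\varepsilon^2+O(\varepsilon^3)
<1+\Edet(\T)^{1/N}.
\]

(ii) Let $G(u,v)=2u^3+v^3+3\beta(u^2v-uv^2)$ with small $\beta>0$. This is
(\ref{cubic}) with $(a_1,a_2)=(2,1)$. So its characteristic polynomial $\psi_G$
has four real roots, each close to $1$ or $2$. Also
\begin{align*}
\psi_G(0)&=\operatorname{Res}(2u^2+2\beta uv-\beta v^2,\ \beta u^2-2\beta uv+v^2)\\
&=4+12\beta^2-4\beta^3-3\beta^4>4 .
\end{align*}
Let $\T$ have the positive definite form $G(x_1^2,x_2^2)$. Then
$f_i=\frac13x_i(\partial_iG)(x_1^2,x_2^2)$. By the multiplicativity of the
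resultant, the characteristic polynomial of $\T$ is
$(\lambda-1)(\lambda-2)\psi_G(\lambda)^2$. All its roots are positive, and
$\Edet(\T)=2\psi_G(0)^2>(2\cdot1)^5$. \ep

\section{Weyl's Inequalities}

Since a real spectrum is exceptional for symmetric tensors of even order
$m\ge4$, it is natural to look instead at the inequalities that hold for
non-Hermitian matrices. The basic one is Weyl's majorant theorem \cite{we}.
For tensors, bounds are known for the spectral radius \cite{qi,fg} and for the
product of all eigenvalues \cite[Section 10]{hhlq}. We bound every partial
product. The argument is the one behind the Bernstein--Walsh inequality of
potential theory \cite{ra}.

In this section tensors are complex and need not be symmetric. The
eigenvalues are listed with multiplicity, with
$|\lambda_1|\ge\cdots\ge|\lambda_N|$. For real numbers $s_1,\ldots,s_n$, let
$\tilde s_1\ge\cdots\ge\tilde s_N$ be the list in which each is repeated $L$
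times. For a matrix $M$, the composition $M\circ{\cal S}$ satisfies
$(M\circ{\cal S})\x^d=M({\cal S}\x^d)$.

\begin{Theorem}\label{weyl}
Let $\T=M\circ{\cal S}$, where $M$ is an $n\times n$ matrix with singular
values $s_1,\ldots,s_n$, and
\[
\|{\cal S}\x^d\|\le\|\x^{[d]}\|\qquad\mbox{for all }\x\in\mathbb C^n .
\]
Here the norm is Euclidean; if $M$ is diagonal, it may instead be the maximum
norm. Then
\begin{equation}\label{major}
|\lambda_1\cdots\lambda_K|\le\tilde s_1\cdots\tilde s_K\qquad(K=1,\ldots,N).
\end{equation}
Consequently $\sum_r|\lambda_r|^p\le L\sum_is_i^p$ for every $p>0$.
\end{Theorem}

\pf Write $M=U\operatorname{diag}(\mathbf s)V$ with $U,V$ unitary, both chosen
diagonal if $M$ is diagonal. By continuity, we may assume that all $s_i>0$.
For $\mathbf w\in\mathbb C^n$, put
\[
\T_{\mathbf w}=(U\operatorname{diag}(\mathbf w)V)\circ{\cal S},\qquad
P(\mathbf w)=\Edet(\E-\T_{\mathbf w}).
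\]
By the composition formula in \cite[Section 4]{hhlq},
\[
P(\mathbf w)=(\det U)^L\,
\Edet\big(U^{-1}\circ\E-(\operatorname{diag}(\mathbf w)V)\circ{\cal S}\big).
\]
On the right, $w_i$ occurs only in the $i$-th form, and linearly. The resultant
has degree $L$ in the coefficients of each form. So $P$ has degree at most $L$
in each $w_i$.

We have $P(t\mathbf w)=\prod_r(1-t\lambda_r(\T_{\mathbf w}))$. Jensen's formula
gives
\[
u(\mathbf w):=\frac1{2\pi}\int_0^{2\pi}\log|P(e^{\mathrm i\theta}\mathbf w)|\,d\theta
=\sum_r\log^+|\lambda_r(\T_{\mathbf w})| .
\]
Thus $u$ is continuous and subharmonic in each variable. With the other
variables fixed, $u\le L\log|w_i|+O(1)$ as $w_i\to\infty$. If $\max_i|w_i|\le1$,
then $\|\T_{\mathbf w}\x^d\|\le\|\x^{[d]}\|$, so every eigenvalue has modulus at
most $1$ and $u(\mathbf w)=0$.

The maximum principle for $u-L\log|w_i|$ on $|w_i|>1$ shows that
\[
u(\mathbf w)\le L\log^+|w_i|+\max_{|w_i'|\le1}u(w_1,\ldots,w_i',\ldots,w_n).
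\]
Applying this to each variable in turn gives
$u(\mathbf w)\le L\sum_i\log^+|w_i|$. Take $\mathbf w=\mathbf s/c$ with
$c=\tilde s_K$. Then $\T_{\mathbf w}=\T/c$, and
\[
\sum_{r\le K}\log\frac{|\lambda_r|}{c}\le u(\mathbf w)
\le\sum_{r\le K}\log\frac{\tilde s_r}{c}.
\]
This is (\ref{major}). The last assertion is the standard consequence of weak
majorization for the increasing convex function $t\mapsto e^{pt}$. \ep

Equality holds for every $K$ when ${\cal S}=\E$ and $M$ is normal. Every tensor
has factorizations of the required kind, and they give explicit bounds.

\begin{Corollary}\label{explicit}
Let $\T$ be any complex tensor.
\begin{itemize}
\item[(i)] Inequality {\rm(\ref{major})} holds with
$s_i=\sum_{i_2,\ldots,i_m}|t_{ii_2\ldots i_m}|$.
\item[(ii)] It also holds with $s_i=n^{(m-2)/2}\sigma_i$, where
$\sigma_1,\ldots,\sigma_n$ are the singular values of the $n\times n^{m-1}$
matrix $(t_{i,(i_2\ldots i_m)})$.
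\end{itemize}
\end{Corollary}

\pf (i) Divide each nonzero slice $(t_{ii_2\ldots i_m})_{i_2,\ldots,i_m}$ by
$s_i$, take $M=\operatorname{diag}(\mathbf s)$, and use the maximum norm.

(ii) Write the matrix as $U\operatorname{diag}(\sigma_i)W$, where $U$ is
unitary and $W$ has orthonormal rows. By H\"older's inequality,
\[
\|W\x^{\otimes d}\|\le\|\x\|^d\le n^{(d-1)/2}\|\x^{[d]}\| .
\]
So we may take ${\cal S}\x^d=n^{-(d-1)/2}W\x^{\otimes d}$ and
$M=U\operatorname{diag}(\mathbf s)$. \ep

For matrices, (i) is due to Schneider \cite{sch} and (ii) is Weyl's theorem.
The cases $K=1$ and $K=N$ of (i) are the spectral radius bound and the
Ger\v{s}gorin inequality in \cite[Section 10]{hhlq}. For the adjacency tensor of
a uniform hypergraph \cite{cd}, the numbers $s_i$ in (i) are the vertex
degrees.

\section{Final Remarks}

For even order at least four, the real spectrum assumption of \cite{hhlq} fails
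for every real symmetric tensor with simple spectrum. It is preserved by all
diagonal shifts only for the tensors that come from matrices, and it cannot be
dropped from (\ref{HM}). The following questions are not settled here.
\begin{itemize}
\item We have not listed every individual symmetric tensor with real spectrum.
The sextic in Proposition \ref{counter}(ii) is one that lies outside the class
of Theorem \ref{rigid}.
\item For odd $m\ge5$ and $n\ge3$, can a real symmetric tensor have real simple
spectrum? The proof of Theorem \ref{main} does not apply, because $Q$ changes
sign and has no linear factor.
\item Is the bound $2\nu(m,n)$ sharp for $n\ge3$? For fixed $m$ it grows only
polynomially in $n$, whereas $N$ grows exponentially.
\item Corollary \ref{explicit}(ii) gives the Schur type inequality
$\sum_r|\lambda_r|^2\le n^{m-2}L\sum|t_{i_1\ldots i_m}|^2$. Can $n^{m-2}$ be
replaced by a constant that depends only on $m$?
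\end{itemize}

\end{document}
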